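# A Short Proof of High-Probability Convergence of Stochastic Gradient Descent Ascent in Structured Nonconvex Min-Max Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent-ascent (SGDA) is the basic method for nonconvex min-max games. Ha (2026a) proved that it converges with high probability in nonconvex-PL (NC-PL) and nonconvex-concave (NC-C) games under subgaussian noise, and that its clipped variant does so under heavy-tailed noise. We give a short proof of all these guarantees, with the same assumptions, step sizes and rates. The proof consists of one deterministic inequality for each class of games and one elementary concentration lemma that serves both noise models. In NC-C games, a Moreau envelope in the dual variable replaces the usual division of time into blocks. This removes the need for vector-valued maximal inequalities.

**Keywords:** min-max games, stochastic gradient descent-ascent, high probability convergence, Moreau envelope

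## 1. Introduction

Generative adversarial networks (Goodfellow et al., 2014) and adversarial training (Madry et al., 2018) lead to nonconvex min-max games, which are usually solved by SGDA. Most analyses of SGDA bound an expectation, and so say little about a single run.

Ha (2026a) obtained guarantees that hold with probability $1-\delta$ and depend polylogarithmically on $1/\delta$. The main result of that paper is a family of eight theorems, covering two classes of games, two noise models, and fixed or decaying step sizes. Its proof passes through two self-bounding martingale lemmas, one with random normalizing weights, and four master theorems. The NC-C case also needs partitions of time into blocks and a weighted Pinelis–Freedman inequality over those blocks.

**Contributions.** We reprove all eight theorems (Table 1) with three simplifications.

- **No blocks.** We give a potential for NC-C games that improves at every step, up to a small error. The proof has no partitions and no drift estimates within blocks.
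- **One concentration lemma.** Lemma 3.1 treats linear noise, quadratic noise and clipping bias together, in both noise models and without random weights.
- **One descent inequality per class.** Lemmas 4.2 and 5.3 hold for arbitrary gradient errors, so clipping needs no separate calculation. The geometry of NC-PL games follows from one two-sided inequality, without Danskin's theorem or a gradient flow.

The main new ingredient is the dual envelope (8). A block argument freezes a dual comparator and pays whenever it changes. We define the comparator as the minimizer of a term in the potential, so changing it can only lower the potential. We quote only two standard results: Ville's inequality and the gradient formula for a Moreau envelope. The proofs are in Appendices A–C.

**Table 1:** Results proved here. Each of our theorems covers both fixed and decaying step sizes. Rates refer to the squared gradient norm, and decaying steps cost a factor $1+\log T$.

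| Game | Algorithm | Noise | Rate in $T$ | Ha (2026a) | Here |
|---|---|---|---|---|---|
| NC-PL | SGDA | subgaussian | $T^{-1/2}$ | Thms. 4.5, 4.6 | Thm. 4.4 |
| NC-PL | SGDA$_{\rm Clip}$ | heavy-tailed | $T^{-2(p-1)/(3p-2)}$ | Thms. 4.11, 4.12 | Thm. 4.5 |
| NC-C | SGDA | subgaussian | $T^{-1/4}$ | Thms. 5.6, 5.7 | Thm. 5.4 |
| NC-C | SGDA$_{\rm Clip}$ | heavy-tailed | $T^{-(p-1)/(3p-2)}$ | Thms. 5.9, 5.10 | Thm. 5.5 |

## 2. Related Work

**Nonconvex games.** For NC-PL games, Nouiehed et al. (2019) proved smoothness of the outer objective. The potential used by Ha (2026a) and by us comes from Yang et al. (2020, 2022), and Ha (2026b) gives lower bounds for SGDA. For NC-C games, Lin et al. (2020) combined the Moreau-envelope method of Davis and Drusvyatskiy (2019) with a block argument; see also Boţ and Böhm (2023) for alternating updates. We keep their one-step primal and projection estimates. Zhu et al. (2026) study unclipped SGDA under heavy tails, in expectation.

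**Dual envelopes.** The closest precedent we know for our potential is the work of Cai et al. (2025) on proximal regret. They use the Moreau envelope of a fixed function to telescope against moving comparators in online gradient descent. Our envelope also depends on the other player and on time. Zheng et al. (2023) smooth both variables of a game, but do so inside the algorithm, whereas ours appears only in the analysis.

**High-probability guarantees.** Laguel et al. (2024) treat a smoothed variant of SGDA in NC-PL games. Gorbunov et al. (2022) and Sadiev et al. (2023) treat clipped methods for variational inequalities, using induction to keep gradients below the clipping level. Liu (2026) refines such inductions for convex problems.

Our concentration lemma assembles known ideas. Absorbing the variance into the progress through an exponential supermartingale follows Harvey et al. (2019), Liu et al. (2023) and Nguyen et al. (2023), and Ha (2026a) adapted this to two players. The moment bounds for clipping go back to Zhang et al. (2020). The scalar inequality is a variant of one used by Lan et al. (2012). We know of no proof of the results in Table 1 other than Ha's.

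## 3. Preliminaries

Fix a horizon $T\ge1$ and $\delta\in(0,1)$, and put $\Gamma:=\max\{1,\log(2/\delta)\}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

### 3.1. Structured Nonconvex Games

For $f:\mathbb R^{d_x}\times\mathcal Y\to\mathbb R$, define the outer objective and the dual gap by
$$g(x):=\max_{y\in\mathcal Y}f(x,y),\qquad b(x,y):=g(x)-f(x,y).$$
We assume that the maximum is attained and that $g_*:=\inf g>-\infty$. The assumptions below are those of Ha (2026a).

**Assumption 3.1 (Smoothness)** *The function $f$ is differentiable, and for $\bullet\in\{x,y\}$,*
$$\|\nabla_\bullet f(x,y)-\nabla_\bullet f(x',y')\|\le\ell(\|x-x'\|+\|y-y'\|).$$

**Assumption 3.2 (NC-PL)** *We have $\mathcal Y=\mathbb R^{d_y}$ and $\|\nabla_yf\|^2\ge2\mu b$ everywhere, with $\kappa:=\ell/\mu\ge1$.*

**Assumption 3.3 (NC-C)** *The set $\mathcal Y$ is closed and convex, with diameter $D\in(0,\infty)$. Each $f(\cdot,y)$ is $L$-Lipschitz. Each $f(x,\cdot)$ is concave and has a maximizer at which $\nabla_yf$ vanishes.*

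In NC-C games it follows that $\|\nabla_xf\|\le L$ and $\|\nabla_yf\|\le\ell D$.

We say that a differentiable function $\varphi$ has *curvature at most $M$* if $\varphi(z+h)\le\varphi(z)+\langle\nabla\varphi(z),h\rangle+M\|h\|^2$ throughout its domain. Thus $\pm f$ has curvature at most $\ell/2$ in each variable.

### 3.2. Algorithms

Write $v_t^x:=\nabla_xf(x_t,y_t)$ and $v_t^y:=\nabla_yf(x_{t+1},y_t)$. The oracle returns $v_t^\bullet+\xi_t^\bullet$. Let $\operatorname{clip}_\tau$ be the projection onto the ball of radius $\tau$ about the origin. From a deterministic point $(x_0,y_0)$, SGDA$_{\rm Clip}$ iterates
$$x_{t+1}=x_t-\alpha_t(v_t^x+e_t^x),\qquad y_{t+1}=\Pi_{\mathcal Y}\big(y_t+\beta_t(v_t^y+e_t^y)\big),\tag{1}$$
where $e_t^\bullet:=\operatorname{clip}_{\tau_t}(v_t^\bullet+\xi_t^\bullet)-v_t^\bullet$. SGDA is the case $\tau_t=\infty$, in which $e_t^\bullet=\xi_t^\bullet$. Ha writes $\eta_{x,t},\eta_{y,t}$ for our $\alpha_t,\beta_t$.

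Every schedule below is a function of a *clock* $n_t$. The *fixed* clock is $n_t\equiv T$. A *decaying* clock is $n_t=t+n_0$ with an integer $n_0\ge1$, and does not use the horizon. Put
$$\Lambda_k:=1+\sum_{t<k}\frac1{n_t}.$$
Then $\Lambda_T=2$ for the fixed clock and $\Lambda_T\le2+\log T$ for a decaying clock. In both cases $\Lambda_k\le2+\log n_k$ for $k\le T$.

### 3.3. Noise Models

Let $\mathcal F_t^\bullet$ be generated by all oracle answers that precede the query of player $\bullet$ in step $t$. We assume throughout that $\mathbb E[\xi_t^\bullet\mid\mathcal F_t^\bullet]=0$. (If the noise assumptions are imposed only conditionally on past iterates, redraw each answer from its conditional law given those iterates. This gives our setting and preserves the law of the iterates.)

**Assumption 3.4 (Norm-subgaussian noise)** *$\mathbb E[\exp(\|\xi_t^\bullet\|^2/\sigma^2)\mid\mathcal F_t^\bullet]\le\exp(1)$.*

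**Assumption 3.5 (Heavy-tailed noise)** *$\mathbb E[\|\xi_t^\bullet\|^p\mid\mathcal F_t^\bullet]\le\sigma^p$, where $p\in(1,2]$.*

Under Assumption 3.4 we run SGDA and set $\nu_t:=\sigma^2$, $1/\tau_t:=0$ and $p:=2$. Under Assumption 3.5 we run SGDA$_{\rm Clip}$ and set $\nu_t:=\sigma^p\tau_t^{2-p}$. In both cases let
$$r:=\frac{p-1}{3p-2}\in(0,\tfrac14].$$

In our descent inequalities the errors appear only through a *noise term*
$$N_t:=\sum_{\bullet\in\{x,y\}}\big(\langle a_t^\bullet,e_t^\bullet\rangle+c_t\|e_t^\bullet\|^2\big),\tag{2}$$
where $a_t^\bullet$ is $\mathcal F_t^\bullet$-measurable and $c_t\ge0$ is deterministic. Let $\bar a_t:=\max_\bullet\|a_t^\bullet\|$. Given a constant $K>0$, call step $t$ *regular* if

- under Assumption 3.4: $\ 2\sigma^2c_t\le K$;
- under Assumption 3.5: $\ \max_\bullet\|v_t^\bullet\|\le\tau_t/2$, $\ 3\tau_t\bar a_t\le K$ and $\ 9\tau_t^2c_t\le K$.

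**Lemma 3.1 (Concentration of the noise term)** *In either noise model, with probability at least $1-\delta$, the following holds for every $k\le T$ such that all steps $t<k$ are regular:*
$$\sum_{t<k}N_t\le2K\Gamma+12\sum_{t<k}\nu_t\Big(\frac{\bar a_t}{\tau_t}+\frac{\bar a_t^2}{K}+c_t\Big).\tag{3}$$

This is the only probabilistic step in the paper.

## 4. Nonconvex–PL Games

Assumptions 3.1 and 3.2 hold throughout this section. We use the potential
$$P(x,y):=g(x)-g_*+\tfrac12b(x,y),\qquad P_t:=P(x_t,y_t).$$

**Lemma 4.1 (Geometry of NC-PL games)** *The function $g$ is differentiable, and $P(\cdot,y)$ has curvature at most $\frac74\kappa\ell$. At every point,*
$$\|\nabla_xb\|^2\le3\kappa^2\|\nabla_yf\|^2,\qquad \max\{\|\nabla_xP\|,\|\nabla_xf\|,\|\nabla_yf\|\}\le8\sqrt{\kappa\ell P}.\tag{4}$$

Let $u_t:=\nabla_xP(x_t,y_t)$. We measure progress by
$$G_t:=\alpha_t\big(\|u_t\|^2+\|v_t^x\|^2\big)+\beta_t\|v_t^y\|^2.$$

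**Lemma 4.2 (Potential improvement in NC-PL)** *If $64\kappa^2\alpha_t\le\beta_t\le1/\ell$, then for arbitrary errors in (1),*
$$P_{t+1}\le P_t-\tfrac18G_t+N_t,\tag{5}$$
*where $a_t^x=-\alpha_tu_t$, $a_t^y=-\frac12\beta_t(1-\ell\beta_t)v_t^y$ and $c_t=\ell\beta_t^2$. Moreover, $\alpha_t\|\nabla g(x_t)\|^2\le G_t$ and $\bar a_t^2\le\beta_tG_t$.*

The last inequality lets the progress absorb the random terms in (3).

**Lemma 4.3 (Accumulated progress in NC-PL)** *Suppose $64\kappa^2\alpha_t\le\beta_t\le1/\ell$ and $384\beta_t\nu_t\le K$ for all $t<T$. In either noise model, with probability at least $1-\delta$, the following holds for every $k\le T$ such that all steps $t<k$ are regular:*
$$P_k+\frac1{16}\sum_{t<k}\alpha_t\|\nabla g(x_t)\|^2\le P_0+2K\Gamma+\sum_{t<k}\Big(12\ell\beta_t^2\nu_t+1152\frac{\beta_t\nu_t^2}{\tau_t^2}\Big).\tag{6}$$

### 4.1. Subgaussian NC-PL Games

**Theorem 4.4 (SGDA in subgaussian NC-PL)** *Suppose Assumption 3.4. Let $A:=(6\kappa+1024\kappa^4)\ell$, let $n_t\equiv T$ or $n_t=t+1$, and take*
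$$\alpha_t=\min\Big\{\frac1{64\kappa^2\ell},\sqrt{\frac{P_0}{A\sigma^2\Gamma n_t}}\Big\},\qquad\beta_t=64\kappa^2\alpha_t.$$
*Then, with probability at least $1-\delta$,*
$$\min_{t<T}\|\nabla g(x_t)\|^2\lesssim\frac{\kappa^2\ell P_0}{T}+\Lambda_T\frac{\kappa^2\sigma\sqrt{\ell P_0\Gamma}}{\sqrt T}+\frac{\kappa^2\sigma^2\Gamma}{\sqrt{Tn_0}}.$$

The two clocks have $n_0=T$ and $n_0=1$. They give Ha's Theorems 4.5 and 4.6.

### 4.2. Heavy-Tailed NC-PL Games

Under clipping, regularity depends on the iterates. However, (6) bounds $P_k$, and then (4) makes step $k$ regular. A deterministic induction on the event of Lemma 4.3 therefore suffices.

**Theorem 4.5 (SGDA$_{\rm Clip}$ in heavy-tailed NC-PL)** *Suppose Assumption 3.5. Let $A:=(6\kappa+8192\kappa^4)\ell$, $B:=6+256\kappa^2$, $H:=\sigma^2B^{(2-p)/p}A^{2(p-1)/p}$ and $\Delta:=P_0+\Gamma$. Take*
$$\alpha_t=\Big(\frac{\Delta}{Hn_t}\Big)^{\frac p{3p-2}},\qquad\beta_t=128\kappa^2\alpha_t,\qquad\tau_t=\Big(\frac{\sigma^pB}{2A\alpha_t}\Big)^{1/p}.$$
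*There is a threshold $n_*=n_*(p,\kappa,\ell,\sigma,P_0,\delta)$ such that, for either clock with $n_*\le n_0\le T$, with probability at least $1-\delta$,*
$$\min_{t<T}\|\nabla g(x_t)\|^2\lesssim\Lambda_T\,\sigma^{\frac{2p}{3p-2}}B^{\frac{2-p}{3p-2}}\Big(\frac{A\Delta}T\Big)^{\frac{2(p-1)}{3p-2}}.$$

This gives Ha's Theorems 4.11 and 4.12, with $c_\eta=1$ and $T_0=s_0=\lceil n_*\rceil$. The restriction $T\ge s_0$ is absent from the statement of Ha's Theorem 4.12 but is assumed in its proof. Some such restriction is necessary, as the case $T=1$, $\sigma\to0$ shows.

Here and in Section 5, $n_*$ is at most polynomial in $\Gamma$ when the other parameters are fixed.

## 5. Nonconvex–Concave Games

Assumptions 3.1 and 3.3 hold throughout this section.

### 5.1. Moreau Envelopes and Stationarity

Each $f(\cdot,y)+\frac\ell2\|\cdot\|^2$ is convex, hence so is $g+\frac\ell2\|\cdot\|^2$. For such a function $g$, the problem
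$$\Phi(x):=\min_{x'}\{g(x')+\ell\|x'-x\|^2\}$$
has a unique minimizer $\hat x$, and $\Phi$ is continuously differentiable with $\nabla\Phi(x)=2\ell(x-\hat x)$ (Davis and Drusvyatskiy, 2019, Lemma 2.2). Stationarity is measured by $\|\nabla\Phi\|$.

**Lemma 5.1 (Primal envelope)** *The function $\Phi$ is $L$-Lipschitz, has curvature at most $\ell$, and satisfies $g-L^2/(4\ell)\le\Phi\le g$. Moreover,*
$$\langle\nabla\Phi(x),\nabla_xf(x,y)\rangle\ge\tfrac14\|\nabla\Phi(x)\|^2-2\ell b(x,y).\tag{7}$$

By (7), the task is to control the sum of the dual gaps. We first replace $b$ by
$$\tilde b(x,y):=\Phi(x)+\frac{L^2}{4\ell}-f(x,y).$$
By Lemma 5.1, $b\le\tilde b\le b+L^2/(4\ell)$, and $\tilde b(\cdot,y)$ is $2L$-Lipschitz with curvature at most $\frac32\ell$. For a weight $\lambda_t>0$, define the *dual envelope*
$$W_t(x,y):=\min_{z\in\mathcal Y}\big\{\lambda_t\tilde b(x,z)+w_t\|y-z\|^2\big\},\qquad w_t:=\frac{\ell\alpha_t}{\beta_t}.\tag{8}$$

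**Lemma 5.2 (Dual envelope)** *The minimizer $z$ in (8) is unique and continuous in $(x,y)$. Moreover,*
$$b(x,z)\le\frac{w_tD^2}{\lambda_t},\qquad 0\le W_t\le\frac{\lambda_tL^2}{4\ell}+w_tD^2.$$

Thus $z$ is always an approximate best response, and it can serve as the comparator for the ascent step. Our potential is
$$V_t:=\Phi(x_t)-\inf\Phi+2\ell\alpha_tb(x_t,y_t)+W_t(x_t,y_t)\ \ge0.$$

**Lemma 5.3 (Potential improvement in NC-C)** *Suppose that $\alpha_t,\lambda_t,w_t$ are deterministic and nonincreasing, that $\lambda_t\le1$, and that $\alpha_t\le\beta_t\le1/(2\ell)$. Then for arbitrary errors in (1),*
$$V_{t+1}\le V_t-\frac{\alpha_t}4\|\nabla\Phi(x_t)\|^2+\alpha_t\Big(2\lambda_tL^2+\frac{2\ell w_tD^2}{\lambda_t}+5\ell L^2\alpha_t\Big)+N_t,\tag{9}$$
*where $N_t$ has the form (2) with $c_t=5\ell\alpha_t\beta_t$, $\|a_t^x\|\le\alpha_t(\|\nabla\Phi(x_t)\|+2\lambda_tL)$ and $\|a_t^y\|\le2\ell D\alpha_t$.*

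All four NC-C schedules of Ha (2026a) have a common form. For constants $Q,\Delta$ specified below, set
$$\varepsilon_t:=\Big(\frac{\ell^3D^2\nu_t\Gamma Q\Delta}{n_t}\Big)^{1/4},\qquad\alpha_t=\frac{\Delta}{n_t\varepsilon_t},\qquad\beta_t=\frac{\varepsilon_t}{\ell\nu_t\Gamma}.\tag{10}$$
Let $\bar P_0:=\Phi(x_0)-\inf\Phi+\frac14b(x_0,y_0)$. We assume $\bar P_0>0$, since otherwise $\nabla\Phi(x_0)=0$.

### 5.2. Subgaussian NC-C Games

**Theorem 5.4 (SGDA in subgaussian NC-C)** *Suppose Assumption 3.4. Use (10) with $Q:=L^2+\sigma^2\Gamma$ and $\Delta:=\bar P_0$, that is,*
$$\alpha_t=\frac{\bar P_0^{3/4}}{(\ell^3D^2\sigma^2\Gamma Q)^{1/4}n_t^{3/4}},\qquad\beta_t=\frac{\bar P_0^{1/4}D^{1/2}Q^{1/4}}{\ell^{1/4}\sigma^{3/2}\Gamma^{3/4}n_t^{1/4}}.$$
*There is a threshold $n_*=n_*(\ell,L,D,\sigma,\bar P_0,\delta)$ such that, for either clock with $n_*\le n_0\le T$, with probability at least $1-\delta$,*
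$$\min_{t<T}\|\nabla\Phi(x_t)\|^2\lesssim\Lambda_T\Big(\frac{\ell^3D^2\sigma^2\Gamma Q\bar P_0}{T}\Big)^{1/4}.$$

This gives Ha's Theorems 5.6 and 5.7.

### 5.3. Heavy-Tailed NC-C Games

**Theorem 5.5 (SGDA$_{\rm Clip}$ in heavy-tailed NC-C)** *Suppose Assumption 3.5. Let*
$$Q:=L^2+\sigma^p\Gamma,\quad\Delta:=\bar P_0+\Gamma,\quad A:=\ell^3D^2\sigma^p\Gamma Q,\quad\bar\tau:=\Big(\frac{\ell D\sigma^p}{(A\Delta)^{1/4}}\Big)^{\frac4{3p-2}}.$$
*Use $\tau_t=\bar\tau n_t^{1/(3p-2)}$ and (10), that is,*
$$\alpha_t=\frac{\Delta^{3/4}}{A^{1/4}\bar\tau^{(2-p)/4}}\,n_t^{-\frac{2p-1}{3p-2}},\qquad\beta_t=\frac{(A\Delta)^{1/4}}{\ell\sigma^p\Gamma\bar\tau^{3(2-p)/4}}\,n_t^{-\frac1{3p-2}}.$$
*There is a threshold $n_*=n_*(p,\ell,L,D,\sigma,\bar P_0,\delta)$ such that, for either clock with $n_*\le n_0\le T$, with probability at least $1-\delta$,*
$$\min_{t<T}\|\nabla\Phi(x_t)\|^2\lesssim\Lambda_T\bigg(\frac{A\Delta(\ell D\sigma^p)^{\frac{2-p}{p-1}}}{T}\bigg)^{\frac{p-1}{3p-2}}.$$

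This gives Ha's Theorems 5.9 and 5.10, with $c=2$ and $c_{x,p}=c_{y,p}=1$.

## 6. Conclusion

The high-probability guarantees of Ha (2026a) follow from two deterministic inequalities, (5) and (9), and one concentration lemma. The blocks in the NC-C analysis can be avoided because a dual envelope lets the comparator change at every step at no cost. Since (5) and (9) allow arbitrary gradient errors, they may also be useful for other biased oracles.

## Appendix A. Preliminary Lemmas

### A.1. Lemma 3.1

**Proof** Dividing $a_t^\bullet$ and $c_t$ by $K$, we may take $K=1$. Fix one player and drop the superscript. Let $I_t$ indicate that the regularity conditions hold for this player's $v_t$ and $a_t$. Then $I_t$ is $\mathcal F_t$-measurable. Put
$$Z_t:=\langle a_t,e_t\rangle+c_t\|e_t\|^2,\qquad\psi_t:=6\nu_t\big(\|a_t\|/\tau_t+\|a_t\|^2+c_t\big).$$
We first show that $\mathbb E[\exp Z_t\mid\mathcal F_t]\le\exp\psi_t$ on $\{I_t=1\}$. Drop $t$, and let $\mathbb E$ denote this conditional expectation.

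**Step 1: A scalar inequality.** For real $z$ we have $\exp z\le z+\exp(z^2)$. This follows from $\exp z\le1+z+z^2$ when $z\le1$, and from $z\le z^2$ otherwise. For $q\ge0$ we also have $z\le\exp(z^2+q)$, so
$$\exp(z+q)\le z+z(\exp q-1)+\exp(z^2+q)\le z+\exp(z^2+2q).$$
With $m:=\|a\|^2+2c$, this gives
$$\mathbb E\exp Z\le\langle a,\mathbb Ee\rangle+\mathbb E\exp(m\|e\|^2).\tag{11}$$

**Step 2: Subgaussian noise.** Here $e=\xi$ has mean zero. If $m\sigma^2\le1$, then (11) and Jensen's inequality give $\mathbb E\exp Z\le\exp(m\sigma^2)$.

If $m\sigma^2>1$, then Young's inequality and $2\sigma^2c\le1$ give $Z\le\frac12\sigma^2\|a\|^2+\|\xi\|^2/\sigma^2$. Hence $\mathbb E\exp Z\le\exp(\frac12m\sigma^2+1)\le\exp(2m\sigma^2)$. Both bounds are at most $\exp\psi$.

**Step 3: Clipped noise.** Clipping projects onto a ball that contains $v$, and $\|v\|\le\tau/2$. Therefore
$$\|e\|\le\min\{\|\xi\|,\tfrac32\tau\},\qquad\|e-\xi\|=(\|v+\xi\|-\tau)_+\le\|\xi\|\mathbf 1\{\|\xi\|>\tfrac\tau2\}\le\|\xi\|^p(\tfrac\tau2)^{1-p}.$$
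It follows that $\mathbb E\|e\|^2\le(\frac32\tau)^{2-p}\sigma^p\le\frac32\nu$ and $\|\mathbb Ee\|\le2\nu/\tau$. Regularity also gives $m\|e\|^2\le(\frac19+\frac29)\cdot\frac94<1$. Since $\exp s\le1+2s$ on $[0,1]$, (11) yields
$$\mathbb E\exp Z\le1+2\nu\|a\|/\tau+3m\nu\le\exp\psi.$$

**Step 4: Conclude.** The process $\exp\sum_{t<k}I_t(Z_t-\psi_t)$ is thus a nonnegative supermartingale that starts at $1$. By Ville's inequality (Ville, 1939), the probability that such a process ever exceeds $\exp\Gamma$ is at most $\exp(-\Gamma)\le\delta/2$. Take a union bound over the two players and add their inequalities. At a regular step both indicators equal $1$, which gives (3). ∎

## Appendix B. Proofs for Nonconvex–PL Games

### B.1. Lemma 4.1

**Proof** Let $y^*$ maximize $f(x,\cdot)$, so that $\nabla_yf(x,y^*)=0$. The PL inequality and smoothness give
$$0\le g(x+h)-f(x+h,y^*)\le\frac{\|\nabla_yf(x+h,y^*)\|^2}{2\mu}\le\frac{\kappa\ell}2\|h\|^2.$$
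Hence $g$ is differentiable with $\nabla g(x)=\nabla_xf(x,y^*)$, and its curvature is at most $\frac12(\kappa+1)\ell\le\kappa\ell$. So $b(\cdot,y)$ and $P(\cdot,y)$ have curvature at most $\frac32\kappa\ell$ and $\frac74\kappa\ell$. Also, $b(x,\cdot)$ has curvature at most $\ell/2$.

A nonnegative function $\varphi$ on a Euclidean space with curvature at most $M$ satisfies $\|\nabla\varphi\|^2\le4M\varphi$, as one sees by taking $h=-\nabla\varphi/(2M)$. Therefore
$$\|\nabla_xP\|^2\le7\kappa\ell P,\qquad\|\nabla_xb\|^2\le6\kappa\ell b,\qquad\|\nabla_yf\|^2\le2\ell b.$$
The middle bound and the PL inequality give the first part of (4). The second part follows from $b\le2P$, the identity $\nabla_xf=\nabla_xP-\frac32\nabla_xb$, and $\sqrt7+\frac32\sqrt{12}<8$. ∎

### B.2. Lemma 4.2

**Proof** We drop the index $t$ from step sizes, gradients and errors.

**Step 1: Descent.** Let $h:=x_{t+1}-x_t=-\alpha(v^x+e^x)$. We have $u-v^x=\frac32\nabla_xb(x_t,y_t)$ and $2\langle u,v^x\rangle=\|u\|^2+\|v^x\|^2-\|u-v^x\|^2$. The curvature bound on $P$ therefore gives
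$$P(x_{t+1},y_t)-P_t\le-\frac\alpha2\big(\|u\|^2+\|v^x\|^2\big)+\frac{9\alpha}8\|\nabla_xb(x_t,y_t)\|^2+\langle a^x,e^x\rangle+\frac74\kappa\ell\|h\|^2.$$
By (4) and $\|\nabla_yf(x_t,y_t)\|\le\|v^y\|+\ell\|h\|$,
$$\frac{9\alpha}8\|\nabla_xb(x_t,y_t)\|^2\le\frac{27}4\kappa^2\alpha\big(\|v^y\|^2+\ell^2\|h\|^2\big)\le\frac\beta8\|v^y\|^2+\frac\ell8\|h\|^2.$$
The terms in $\|h\|^2$ total at most
$$2\kappa\ell\|h\|^2\le4\kappa\ell\alpha^2\big(\|v^x\|^2+\|e^x\|^2\big)\le\frac\alpha{16}\|v^x\|^2+\ell\beta^2\|e^x\|^2.$$

**Step 2: Ascent.** The function $P(x_{t+1},\cdot)$ has gradient $-v^y/2$ at $y_t$ and curvature at most $\ell/4$. Hence
$$P_{t+1}-P(x_{t+1},y_t)\le-\frac\beta2\langle v^y,v^y+e^y\rangle+\frac{\ell\beta^2}4\|v^y+e^y\|^2\le-\frac\beta4\|v^y\|^2+\langle a^y,e^y\rangle+\ell\beta^2\|e^y\|^2.$$
Adding the two steps gives (5).

Finally, $\nabla g(x_t)=\frac23u+\frac13v^x$ gives $\alpha\|\nabla g(x_t)\|^2\le G_t$. The bound $\bar a_t^2\le\beta G_t$ follows from $\alpha\le\beta\le1/\ell$. ∎

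### B.3. Lemma 4.3

**Proof** Sum (5) over $t<k$ and apply Lemma 3.1. Since $\bar a_t^2\le\beta_tG_t$, the assumption on $K$ and Young's inequality give
$$\frac{12\nu_t\bar a_t^2}K\le\frac{G_t}{32},\qquad\frac{12\nu_t\bar a_t}{\tau_t}\le\frac{G_t}{32}+1152\frac{\beta_t\nu_t^2}{\tau_t^2}.$$
The remaining progress is $G_t/16\ge\alpha_t\|\nabla g(x_t)\|^2/16$. ∎

### B.4. Theorem 4.4

**Proof** If $P_0=0$, then $\nabla g(x_0)=0$. Otherwise take $K:=384\sigma^2\beta_0$. Every step is regular because $2\sigma^2\ell\beta_t^2\le2\sigma^2\beta_0$. Since $\alpha_t$ is nonincreasing, (6) gives
$$\min_{t<T}\|\nabla g(x_t)\|^2\lesssim\frac{P_0+\kappa^2\sigma^2\Gamma\alpha_0+\kappa^4\ell\sigma^2\sum_{t<T}\alpha_t^2}{T\alpha_{T-1}}.$$
Let $\gamma:=\sqrt{P_0/(A\sigma^2\Gamma)}$. The sequence $\alpha_t\sqrt{n_t}$ is nondecreasing and at most $\gamma$, and $n_{T-1}=T$. Hence
$$\frac1{T\alpha_{T-1}}\le\frac{64\kappa^2\ell}T+\frac1{\gamma\sqrt T},\qquad\frac{\alpha_0}{T\alpha_{T-1}}\le\frac1{\sqrt{Tn_0}},\qquad\frac{\alpha_t^2}{T\alpha_{T-1}}\le\frac{\gamma}{n_t\sqrt T}.$$
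As $A\asymp\kappa^4\ell$, both $P_0/\gamma$ and $\kappa^4\ell\sigma^2\gamma$ are $O(\kappa^2\sigma\sqrt{\ell P_0\Gamma})$. ∎

### B.5. Theorem 4.5

**Proof** Take $K:=\Delta/\Gamma$, and regard $\alpha,\beta,\tau,\nu$ as functions of the clock value $n$.

**Step 1: The error per step.** Since $A\asymp\kappa^4\ell$ and $B\asymp\kappa^2$, we have $\tau^p\asymp\sigma^p/(\ell\beta)$, and so $\nu\asymp\ell\beta\tau^2$. Thus
$$\ell\beta^2\nu\asymp\frac{\beta\nu^2}{\tau^2}\asymp\ell^2\beta^3\tau^2\asymp\sigma^2\ell^{\frac{2(p-1)}p}\beta^{\frac{3p-2}p}\asymp H\alpha^{\frac{3p-2}p}=\frac\Delta n.$$
The right side of (6) is therefore at most $C\Delta\Lambda_k$ for an absolute constant $C$.

**Step 2: The threshold.** Put $M(n):=8\sqrt{C\kappa\ell\Delta(2+\log n)}$. As functions of $n$,
$$\beta\propto n^{2r-1},\qquad\tau\propto n^{1-3r},\qquad\beta\tau\propto n^{-r},\qquad\beta\nu\propto n^{-2r}.$$
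We can therefore choose $n_*$ so that, for all $n\ge n_*$,
$$\ell\beta\le\tfrac14,\quad384\beta\nu\le K,\quad9\ell\beta^2\tau^2\le K,\quad M\le\tfrac\tau4,\quad3\beta\tau(M+\ell\beta\tau)\le K.\tag{12}$$
Since $2+\log n\le n^r/r$, each condition follows from comparisons of powers of $n$. Thus $n_*$ can be taken polynomial in $\Gamma$. The first two conditions let us apply Lemma 4.3, and we work on its event.

**Step 3: All steps are regular.** Let $k<T$, and suppose all steps $t<k$ are regular. By (6), $P_k\le C\Delta(2+\log n_k)$. By (4) and $\|x_{k+1}-x_k\|\le\beta_k\tau_k$,
$$\max\{\|u_k\|,\|v_k^x\|,\|v_k^y\|\}\le M(n_k)+\ell\beta_k\tau_k\le\tau_k/2.$$
In particular, $\bar a_k\le\beta_k(M(n_k)+\ell\beta_k\tau_k)$. So (12) shows that step $k$ is regular.

By induction, (6) holds with $k=T$. Since $n_t\le2T$ for $t<T$,
$$\min_{t<T}\|\nabla g(x_t)\|^2\lesssim\frac{\Delta\Lambda_T}{T\alpha(2T)}\lesssim\Lambda_TH^{\frac p{3p-2}}\Big(\frac\Delta T\Big)^{2r}.$$
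Substituting $H$ gives the stated bound. ∎

## Appendix C. Proofs for Nonconvex–Concave Games

### C.1. Lemma 5.1

**Proof** The function $g$ is a maximum of $L$-Lipschitz functions, so it is $L$-Lipschitz. Hence $\Phi(x)=\min_h\{g(x+h)+\ell\|h\|^2\}$ is $L$-Lipschitz and lies between $g(x)-L^2/(4\ell)$ and $g(x)$. The curvature bound is
$$\Phi(x+h)\le g(\hat x)+\ell\|x+h-\hat x\|^2=\Phi(x)+\langle\nabla\Phi(x),h\rangle+\ell\|h\|^2.$$
Finally, $f(\hat x,y)\le g(\hat x)\le g(x)-\ell\|x-\hat x\|^2$. By smoothness,
$$\langle\nabla_xf(x,y),x-\hat x\rangle\ge f(x,y)-f(\hat x,y)-\tfrac\ell2\|x-\hat x\|^2\ge\tfrac\ell2\|x-\hat x\|^2-b(x,y).$$
Multiplying by $2\ell$ gives (7). ∎

### C.2. Lemma 5.2

**Proof** The objective in (8) is nonnegative, jointly continuous and strongly convex in $z$, and $\mathcal Y$ is compact. So the minimizer is unique and continuous. Comparing it with a maximizer $y^*$ of $f(x,\cdot)$ gives
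$$\lambda_t\tilde b(x,z)\le W_t(x,y)\le\lambda_t\tilde b(x,y^*)+w_tD^2.$$
Now use $\tilde b(x,z)-\tilde b(x,y^*)=b(x,z)$ and $\tilde b(x,y^*)\le L^2/(4\ell)$. ∎

### C.3. Lemma 5.3

**Proof** Write $b_t:=b(x_t,y_t)$, and drop $t$ from weights, step sizes, gradients and errors. In each half-step we bound $W_t$ from above by keeping its current minimizer.

**Step 1: Descent.** Let $z$ be the minimizer in (8) at $(x_t,y_t)$. The function
$$x\mapsto\Phi(x)+\lambda\tilde b(x,z)+w\|y_t-z\|^2$$
lies above $\Phi+W_t(\cdot,y_t)$ and agrees with it at $x_t$. Its curvature is at most $\frac52\ell$, and its gradient $u$ at $x_t$ satisfies $\|u-\nabla\Phi(x_t)\|\le2\lambda L$. Put $a^x:=-\alpha u$, which is $\mathcal F_t^x$-measurable. By (7) and $\|v^x\|\le L$,
$$\begin{aligned}&\Phi(x_{t+1})+W_t(x_{t+1},y_t)-\Phi(x_t)-W_t(x_t,y_t)\\&\quad\le-\alpha\langle u,v^x+e^x\rangle+\tfrac52\ell\alpha^2\|v^x+e^x\|^2\\&\quad\le-\tfrac\alpha4\|\nabla\Phi(x_t)\|^2+2\ell\alpha b_t+2\alpha\lambda L^2+\langle a^x,e^x\rangle+5\ell\alpha^2\big(L^2+\|e^x\|^2\big).\end{aligned}\tag{13}$$

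**Step 2: Ascent.** Let $z'$ be the minimizer in (8) at $(x_{t+1},y_t)$, and let $h:=y_{t+1}-y_t$. The optimality condition of the projection gives
$$\|y_{t+1}-z'\|^2-\|y_t-z'\|^2=2\langle h,y_{t+1}-z'\rangle-\|h\|^2\le2\beta\langle v^y+e^y,y_{t+1}-z'\rangle-\|h\|^2.$$
Split $y_{t+1}-z'=h+(y_t-z')$. Smoothness along $h$, concavity along $y_t-z'$, and Lemma 5.2 give
$$\langle v^y,y_{t+1}-z'\rangle\le f(x_{t+1},y_{t+1})-f(x_{t+1},z')+\tfrac\ell2\|h\|^2\le\frac{wD^2}\lambda-b_{t+1}+\tfrac\ell2\|h\|^2.$$
Also $2\beta\langle e^y,h\rangle\le2\beta^2\|e^y\|^2+\frac12\|h\|^2$. The total coefficient of $\|h\|^2$ is $\ell\beta-\frac12\le0$. Multiplying by $w=\ell\alpha/\beta$, we obtain
$$W_t(x_{t+1},y_{t+1})-W_t(x_{t+1},y_t)\le2\ell\alpha\Big(\frac{wD^2}\lambda-b_{t+1}\Big)+\langle a^y,e^y\rangle+2\ell\alpha\beta\|e^y\|^2,\tag{14}$$
where $a^y:=2\ell\alpha(y_t-z')$ is $\mathcal F_t^y$-measurable.

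**Step 3: Combine.** Since $\tilde b\ge b\ge0$ and the weights are nonincreasing, we have $W_{t+1}\le W_t$ and $\alpha_{t+1}b_{t+1}\le\alpha_tb_{t+1}$. Adding (13) and (14) and using $\alpha\le\beta$ gives (9). ∎

### C.4. Theorems 5.4 and 5.5

**Proof** We prove both theorems at once. Regard all schedules as functions of the clock value $n$, and choose
$$\lambda:=\varepsilon/Q,\qquad K:=\Delta/\Gamma,\qquad R:=L+2\ell D.$$

**Step 1: The leading terms.** From (10), $w=\ell^2\nu\Gamma\Delta/(n\varepsilon^2)=\varepsilon^2/(\ell D^2Q)$. With clipping, $\tau^{3p-2}=(\ell D\sigma^p)^4n/(A\Delta)$, so
$$(\ell D\nu/\tau)^4=(\ell D\sigma^p)^4\tau^{4-4p}=A\Delta\tau^{2-p}/n=\varepsilon^4.\tag{15}$$
Without clipping, $\nu/\tau=0$. In both cases,
$$\lambda L^2\le\varepsilon,\qquad\frac{\ell wD^2}\lambda=\varepsilon,\qquad\ell\beta\nu\le\varepsilon,\qquad\frac{\ell D\nu}\tau\le\varepsilon.\tag{16}$$

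**Step 2: The threshold.** As functions of $n$,
$$\varepsilon,\lambda\propto n^{-r},\qquad w\propto n^{-2r},\qquad\alpha\propto n^{r-1},\qquad\beta\propto n^{3r-1},\qquad\alpha\nu\propto n^{-3r}.$$
With clipping, moreover, $\tau\propto n^{1-3r}$, and each of $\nu^2/\tau^2$, $\alpha\tau$ and $\alpha\beta\tau^2$ is proportional to $n^{-2r}$. Since $0<r\le\frac14$, there is an $n_*$, polynomial in $\Gamma$, such that the following hold for all $n\ge n_*$:

1. $\alpha\le\beta\le\frac1{8\ell}$, $\ \lambda\le1$, $\ \lambda L\le\ell D$ and $\ \frac{\lambda L^2}{4\ell}+wD^2\le\Delta$.
2. $\ell L^2\alpha+\nu^2/\tau^2+R^2\alpha\nu/K\le\varepsilon$.
3. Without clipping, $10\sigma^2\ell\alpha\beta\le K$. With clipping, $\tau\ge2R$, $\ 3R\alpha\tau\le K$ and $\ 45\ell\alpha\beta\tau^2\le K$.

By item 1, Lemma 5.3 applies, $V_0\le\bar P_0+\Delta\le2\Delta$, and
$$\bar a_t\le\alpha_t\big(\|\nabla\Phi(x_t)\|+2\ell D\big)\le R\alpha_t.$$
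By item 3 and $\|v_t^\bullet\|\le R$, every step is regular.

**Step 3: Sum.** By Young's inequality,
$$12\nu\Big(\frac{\bar a}\tau+\frac{\bar a^2}K+c\Big)\le\frac\alpha8\|\nabla\Phi\|^2+\alpha\Big(288\frac{\nu^2}{\tau^2}+24\frac{\ell D\nu}\tau+12\frac{R^2\alpha\nu}K+60\ell\beta\nu\Big).$$
By (16) and item 2, the last bracket and the bracket in (9) are both $O(\varepsilon)$. Sum (9), apply Lemma 3.1, and use $V_T\ge0$ and $\alpha_t\varepsilon_t=\Delta/n_t$. With probability at least $1-\delta$,
$$\frac18\sum_{t<T}\alpha_t\|\nabla\Phi(x_t)\|^2\le V_0+2K\Gamma+O\Big(\sum_{t<T}\frac\Delta{n_t}\Big)\lesssim\Delta\Lambda_T.$$
Since $n_t\le2T$ for $t<T$, we have $\sum_{t<T}\alpha_t\ge T\alpha(2T)\ge\Delta/(2\varepsilon(T))$. Therefore
$$\min_{t<T}\|\nabla\Phi(x_t)\|^2\lesssim\Lambda_T\,\varepsilon(T).$$
With $\nu=\sigma^2$ this is Theorem 5.4. With clipping, (15) gives
$$\varepsilon(T)=\ell D\sigma^p\tau(T)^{1-p}=\Big(A\Delta(\ell D\sigma^p)^{\frac{2-p}{p-1}}\big/T\Big)^r,$$
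which is Theorem 5.5. ∎
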